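# Which ODE-Approximation Schemes of Time-Delay Systems Find the Tight Lower Bound on a Lyapunov-Krasovskii Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scholl, Hagenmeyer, and Gröll compute a quadratic lower bound on a Lyapunov-Krasovskii functional from the Lyapunov equation of an approximating ordinary differential equation (ODE). In the limit, their bound is valid for every convergent scheme and, under a boundedness assumption, tight for the Legendre tau method. This article determines how far tightness extends. It treats exponentially stable linear systems with one delay $h$, and functionals whose derivative has positive definite pointwise weights and no integral term. The schemes are assumed to be stable, observable, boundedly consistent, and free of persistent spurious eigenvalues. The limit of the computed bound is governed by the horizon $T=-2\lim\operatorname{tr}F_N^{-1}$, where $F_N$ is the state matrix that replaces the delay. It arises from the exact bound by running a Riccati differential equation for the time $T-h$. Every $T\in[h,\infty]$ occurs. For scalar systems, convergent schemes therefore produce every value between Kharitonov's classical coefficient and the best one. Positive schemes have $T\ge 2h$, and uniform cell schemes with numerical damping have $T>h$, whatever their order. Chebyshev collocation without splitting is tight, but has an explicit error term of order $1/N$. For scalar systems this term is nonzero whenever the best coefficient exceeds Kharitonov's.

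**Index Terms.** delay systems, Lyapunov-Krasovskii functional, Riccati equation, positive systems, model spaces, pseudospectral discretization

## I. Introduction

Once a delay is replaced by a finite-dimensional system, a Lyapunov-Krasovskii (LK) functional becomes a matrix, and its lower bound becomes an eigenvalue. Many such replacements reproduce the solutions, the characteristic roots, and the values of the functional. Do they also reproduce the bound?

### A. Motivation: Valid versus Tight Bounds

Throughout, the system

$$\dot x(t)=A_0x(t)+A_1x(t-h),\qquad A_0,A_1\in\mathbb R^{n\times n},\quad h>0,\tag{1}$$

is exponentially stable, and $Q_0,Q_1\succ0$. For the solution with initial function $\phi$, let

$$V(\phi)=\int_0^\infty\big(|x(t)|_{Q_0}^2+|x(t-h)|_{Q_1}^2\big)\,dt.\tag{2}$$

This is the functional of [1] with integral weight $Q_2=0$, the choice made in both worked examples there. Estimates of the domain of attraction need a coefficient $k_1$ with $k_1|\phi(0)|^2\le V(\phi)$. Let $k_1^{\rm opt}$ be the largest one. With

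$$\mathcal R(S)=A_0^\top S+SA_0-SA_1Q_1^{-1}A_1^\top S+Q_0,\tag{3}$$

Kharitonov's classical coefficient [2, Lem. 2.10] is the largest $\alpha$ such that $\mathcal R(\alpha I_n)\succeq0$.

In [1], a much better coefficient $k_1^{[N]}$ is obtained from an approximating ODE of resolution $N$. Any scheme whose Lyapunov functions converge to $V$ satisfies

$$\limsup_{N\to\infty}k_1^{[N]}\le k_1^{\rm opt}\tag{4}$$

by [1, Thm. 6.2]. Convergence to $k_1^{\rm opt}$ is proven only for the Legendre tau method, assuming bounded minimizers [1, Thm. 6.3]. All methods tested in [1] appear to have the same limit, so one might hope for equality in (4) in general.

### B. Objectives and Related Results

We show that equality fails, and we compute the gap for all schemes that satisfy Condition 2.1 below. The limit is given in Theorem 3.1. Theorems 4.1 and 4.2 turn it into barriers for two natural families of schemes. In the scalar example of [1], no positive scheme in our class retains even one percent of the improvement over Kharitonov's coefficient. Theorem 6.1 shows that the same mechanism limits the speed of Chebyshev collocation.

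The closest work is [1]. The Legendre tau method has since been identified with the all-pass Padé approximation [3], [4]. In [3], the choice of scheme is also seen to have a strong effect on the convergence rate of the $H_2$-norm. For the averaging scheme [5], convergence of Riccati operators is classical [6]. These results do not determine the limit of $k_1^{[N]}$, which is a minimum over all internal states of the scheme.

Several of our tools are known. Spaces of exponentials are described through Blaschke products [7], a technique with a long history in the control of delay systems [8]. That $e^{-Nt/h}$ times polynomials of degree $N$ is associated with the interval $[0,2h]$ is familiar from weighted approximation [9]. Section IV uses the path-product inequality for inverse M-matrices [10] and cascade approximations as in [11]. Theorem 4.1 is in the spirit of Godunov's order barrier [12], but here positivity affects the limit itself.

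*Structure.* Sec. II introduces the schemes, and Sec. III derives the limit of the bound. Sec. IV proves the barriers, which Sec. V evaluates for an example. Sec. VI treats the convergence rate of Chebyshev collocation, and Sec. VII concludes.

*Notation.* We write $|v|$ for the Euclidean norm and $|v|_Q^2=v^\top Qv$. The corresponding norms on $L_2=L_2((0,\infty),\mathbb R^n)$ are $\|\cdot\|$ and $\|\cdot\|_Q$, and $H^1\subset L_2$ is the Sobolev space. Functions in $L_2(0,T)$ are extended by zero. The closed right half-plane is $\overline{\mathbb C}_+$. For a bounded analytic function $f$ on the right half-plane, $M_f$ is the causal operator on $L_2$ with transfer function $f$, and $M_f^*$ is its adjoint. If $f_N\to f$ boundedly and pointwise on the imaginary axis, then $M_{f_N}\to M_f$ and $M_{f_N}^*\to M_f^*$ strongly, by dominated convergence. Constants $C$ do not depend on $N$.

## II. The Class of Schemes

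### A. ODE Approximations and Their Lower Bound

A scheme is a sequence of real single-input single-output systems $(F_N,g_N,c_N,d_N)$ with transfer functions $r_N(s)=d_N+c_N(sI-F_N)^{-1}g_N$. It replaces (1) by

$$\begin{aligned}\dot z&=(F_N\otimes I_n)z+(g_N\otimes I_n)\hat x,\\ w&=(c_N\otimes I_n)z+d_N\hat x,\\ \dot{\hat x}&=A_0\hat x+A_1w.\end{aligned}\tag{5}$$

We abbreviate (5) as $\dot y=A_yy$ with $y=(z,\hat x)$. As in [1], the function $V_y(y)=y^\top P_yy$ is defined by

$$P_yA_y+A_y^\top P_y=-Q_y,\qquad y^\top Q_yy=|\hat x|^2_{Q_0}+|w|_{Q_1}^2.$$

For Hurwitz $A_y$, define symmetric $n\times n$ matrices by

$$v^\top S^{[N]}v=\min_zV_y(z,v),\qquad v^\top S^{\rm opt}v=\inf_{\phi(0)=v}V(\phi).\tag{6}$$

Then $S^{[N]}$ is the Schur complement from [1, Thm. 3.1], and

$$k_1^{[N]}=\lambda_{\min}(S^{[N]}),\qquad k_1^{\rm opt}=\lambda_{\min}(S^{\rm opt}).$$

Changes of coordinates that keep $\hat x$ do not affect $S^{[N]}$.

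**Condition 2.1 (Admissible scheme).**

(a) $F_N$ is Hurwitz and $(c_N,F_N)$ is observable.

(b) The $r_N$ are uniformly bounded on $\overline{\mathbb C}_+$ and converge to $e^{-sh}$ uniformly on its compact subsets.

(c) The smallest modulus $\Lambda_N$ of an eigenvalue of $F_N$ tends to infinity.

Observability excludes nonzero states on which $V_y$ vanishes. For $A_1=0$, the eigenvalues of $F_N$ are spurious eigenvalues of $A_y$, and (c) says that they leave every bounded set.

**Definition 2.1.** Let $q_N(s)=\det(sI-F_N)$. The *horizon* of the scheme is

$$T_N=-2\operatorname{tr}F_N^{-1}=2\,q_N'(0)/q_N(0).\tag{7}$$

**Example 2.1.** The Legendre tau method has the form (5) in the combined coordinates of [1, Appendix]. Its $r_N$ is the $[N/N]$ Padé approximant of $e^{-sh}$ [3, Thm. 4.2]. This function is all-pass and has exact degree $N$, so the realization is minimal. Its denominator $1+hs/2+\dots$ is Hurwitz and converges locally uniformly to $e^{sh/2}$; see the explicit formula in [13, Ch. IV]. The scheme is thus admissible, with $T_N=h$.

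**Example 2.2.** The averaging scheme [5] is

$$\dot z^k=\tfrac Nh(z^{k+1}-z^k),\quad 0\le k<N,\qquad z^N=\hat x,\quad w=z^0.$$

Here $r_N(s)=(1+sh/N)^{-N}$. The scheme is admissible, with $T_N=2h$.

**Example 2.3.** Chebyshev collocation is admissible, with $T_N=h+h/N$. This is proven in Appendix A.

### B. Description by Free Responses

The initial value $z(0)$ affects $\hat x$ and $w$ only through the *free response* $u(t)=(c_Ne^{F_Nt}\otimes I_n)z(0)$. Let $\Delta_N(s)=sI_n-A_0-r_N(s)A_1$, and let $\Phi_N$ be the inverse Laplace transform of $\Delta_N^{-1}$. With $v=\hat x(0)$,

$$\hat x=\Phi_Nv+M_{\Delta_N^{-1}}A_1u,\qquad w=u+M_{r_N}\hat x.\tag{8}$$

We use (8) for arbitrary $u\in L_2$ and define linear maps $a_N,G_N$ and a cost $J_N$ by

$$(Q_0^{1/2}\hat x,\;Q_1^{1/2}w)=a_Nv+G_Nu,\qquad J_N(v,u)=\|a_Nv+G_Nu\|^2.$$

Symbols without the index $N$ refer to $r(s)=e^{-sh}$. Thus $V_y(z,v)=J_N(v,u)$ for the free response $u$ of $z$. Likewise,

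$$V(\phi)=J(\phi(0),u_\phi),\qquad u_\phi=\phi(\cdot-h)\in L_2(0,h).$$

**Lemma 2.1.** For an admissible scheme and all large $N$, the matrix $A_y$ is Hurwitz and

$$|\Delta_N(s)^{-1}|\le C/(1+|s|)\quad\text{on }\overline{\mathbb C}_+.\tag{9}$$

Moreover, $a_N\to a$, $G_N\to G$, and $G_N^*\to G^*$ strongly, and $\|u\|\le C\|G_Nu\|$.

*Proof.* For large $|s|$, (9) follows from the uniform bound on $r_N$. On the remaining compact set, $\Delta_N$ converges uniformly to $\Delta$, which is invertible there because (1) is stable. Since $\det(sI-A_y)=q_N(s)^n\det\Delta_N(s)$, the matrix $A_y$ is Hurwitz. The convergence statements follow from (9) and dominated convergence. The last inequality follows from $u=w-M_{r_N}\hat x$. ∎

## III. The Limit of the Quadratic Lower Bound

Initial functions of (1) generate only inputs $u_\phi$ that are supported in $[0,h]$. We first determine which inputs the states of a scheme can generate. Let $\Pi_N$ be the orthogonal projector onto the space of free responses, and put

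$$B_N(s)=\frac{q_N(-s)}{q_N(s)},\qquad \eta_N(s)=B_N(s)\,r_N(-s).\tag{10}$$

Both functions are proper and have the Hurwitz denominator $q_N$. On the imaginary axis, $|B_N|=1$ and $|\eta_N|=|r_N|$.

**Lemma 3.1.** For an admissible scheme, $\Pi_N=I-M_{B_N}M_{B_N}^*$. If $T_N\to T\in[0,\infty]$, then $\Pi_N$ converges strongly to the projector onto $L_2(0,T)$, and $T\ge h$.

*Proof.* It suffices to consider $n=1$. Let $-\lambda_j$ be the eigenvalues of $F_N$, repeated by multiplicity. By observability, the complexified space of free responses is spanned by all $t^ke^{-\lambda_jt}$ with $k$ below the multiplicity. A function is orthogonal to this space exactly if its Laplace transform vanishes at the $\bar\lambda_j$ with these multiplicities. This means that it lies in the range of the isometry $M_{B_N}$, which proves the formula for $\Pi_N$.

All terms of $T_N=\sum_j2\operatorname{Re}\lambda_j/|\lambda_j|^2$ are positive. Hence, for $|s|\le\Lambda_N/2$,

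$$-\frac{B_N'(s)}{B_N(s)}=\sum_j\frac{2\operatorname{Re}\lambda_j}{(\bar\lambda_j-s)(\lambda_j+s)}=T_N\big(1+O(|s|/\Lambda_N)\big).$$

Since $B_N(0)=1$, we get $B_N(s)=\exp(-sT_N(1+o(1)))$ for every fixed $s$.

Let $T<\infty$. Then $B_N\to e^{-sT}$ boundedly on the imaginary axis, which gives the limit of $\Pi_N$. Also $\eta_N\to e^{-s(T-h)}$ boundedly on that axis. On $L_2(\mathbb R)$, the shift by $T-h$ is therefore a strong limit of causal operators. It is thus causal, and $T\ge h$.

Let $T=\infty$. For each $\sigma>0$ we have $M_{B_N}^*e^{-\sigma t}=B_N(\sigma)e^{-\sigma t}\to0$. These exponentials span a dense subspace, so $\Pi_N\to I$. ∎

Any subsequence has a further subsequence on which $T_N$ converges in $[0,\infty]$. In particular, $\liminf T_N\ge h$ always holds.

**Remark 3.1 (Convergence to the functional).** By Lemma 2.1, $V_y(y)\to V(\phi)$ whenever $\phi$ is discretized such that $\hat x=\phi(0)$ and the free response tends to $u_\phi$ in $L_2$. By Lemma 3.1, the state with free response $\Pi_Nu_\phi$ always has this property. With this discretization, every admissible scheme satisfies the hypothesis of (4).

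For the averaging scheme, plain sampling works as well. Its free response is

$$\sum_{k<N}\phi(-h+kh/N)\,e^{-Nt/h}(Nt/h)^k/k!.$$

By Chebyshev's inequality for the Poisson distribution, this tends to $u_\phi(t)$ for $t\ne h$ and is dominated by $C/(1+t)$.

The horizon is thus invisible in the limit of $V_y$ at any fixed $\phi$. It appears only in the minimum (6).

**Theorem 3.1.** Consider an admissible scheme with $T_N\to T\in[h,\infty]$. Then

$$S^{[N]}\to S(T),\qquad k_1^{[N]}\to\lambda_{\min}(S(T)),$$

where $S(\cdot)$ solves

$$S'(T)=\mathcal R(S(T)),\qquad S(h)=S^{\rm opt}.\tag{11}$$

This solution is nonincreasing. Its limit $S(\infty)$ is the stabilizing solution $X$ of $\mathcal R(X)=0$.

*Proof.* For $T\in[h,\infty]$, define $S(T)$ by

$$v^\top S(T)v=\min_{u\in L_2(0,T)}J(v,u).\tag{12}$$

*Step 1: Convergence.* The minimizer of $J_N(v,\cdot)$ over the free responses is

$$u_N=-H_N^{-1}\Pi_NG_N^*a_Nv,\qquad H_N=\Pi_NG_N^*G_N\Pi_N+I-\Pi_N.$$

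By Lemmas 2.1 and 3.1, the operators $H_N$ are uniformly coercive. They converge strongly to the corresponding operator $H$ of problem (12). Hence $H_N^{-1}-H^{-1}=H_N^{-1}(H-H_N)H^{-1}\to0$ strongly. So $u_N$ converges in $L_2$ to the minimizer in (12), and $J_N(v,u_N)\to v^\top S(T)v$.

*Step 2: Finite $T$.* The functions $u_\phi$ with continuous $\phi$ and $\phi(0)=v$ are dense in $L_2(0,h)$. Therefore $S(h)=S^{\rm opt}$.

Now let $\delta=T-h>0$. The trajectories in (12) satisfy

$$\dot x=A_0x+A_1w,\qquad x(0)=v,\qquad w(t)=u(t)+x(t-h),$$

where $x=0$ at negative times. As $u$ ranges over $L_2(0,T)$, the signal $w$ is arbitrary on $[0,T]$ and equals $x(t-h)$ afterwards.

From time $\delta$ on, $x$ is therefore the solution of (1) with initial value $x(\delta)$ and initial function $\theta\mapsto w(T+\theta)$, $\theta\in(-h,0)$. This initial function is arbitrary. Minimizing over it first gives

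$$v^\top S(T)v=\min_{w}\Big\{\int_0^\delta\big(|x|^2_{Q_0}+|w|^2_{Q_1}\big)dt+x(\delta)^\top S^{\rm opt}x(\delta)\Big\}.$$

This is the standard finite-horizon linear-quadratic problem for the pair $(A_0,A_1)$. Its value is given by (11).

*Step 3: Infinite $T$.* By (12) and density, $S(T)$ decreases to $S(\infty)$. For $T=\infty$, all pairs $(x,w)\in L_2\times L_2$ with $\dot x=A_0x+A_1w$ and $x(0)=v$ are feasible. This is the infinite-horizon problem, whose value is $v^\top Xv$. ∎

**Corollary 3.1 (Tightness).** For an admissible scheme, $T_N\to h$ implies $k_1^{[N]}\to k_1^{\rm opt}$. If

$$k_1^{\rm opt}\text{ is not an eigenvalue of }X,\tag{13}$$

then $\lambda_{\min}(S(T))<k_1^{\rm opt}$ for all $T>h$, and the converse implication holds too.

*Proof.* The first claim is Theorem 3.1 with $T=h$. Suppose that $\lambda_{\min}(S(T))=k_1^{\rm opt}$ for some $T>h$. Let $v$ be a unit eigenvector of $S^{\rm opt}$ for $k_1^{\rm opt}$. By monotonicity, $t\mapsto v^\top S(t)v$ is constant on $[h,T)$. It is real analytic by (11), and so it is constant on $[h,\infty)$.

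Hence $v^\top(S^{\rm opt}-X)v=0$. Since $S^{\rm opt}\succeq X$, it follows that $Xv=k_1^{\rm opt}v$, contrary to (13). The converse implication follows by passing to subsequences. ∎

For $n=1$, the number $X$ is Kharitonov's coefficient. Then (13) says just that this coefficient is not already the best one. By Example 2.1, the corollary also recovers [1, Thm. 6.3] for the functional (2), with no assumption on the minimizers.

**Remark 3.2 (The loss is unbounded).** For $n=1$, $A_0=-a<0$, and $A_1=0$,

$$S(T)=\frac{Q_0+Q_1e^{-2a(T-h)}}{2a}.$$

For any fixed $T>h$, the ratio $S(T)/S(h)$ is arbitrarily small if $a$ and $Q_1/Q_0$ are large. By continuity of (11) and of (15) below, this persists for small $A_1\neq0$. An admissible scheme is therefore either tight for all systems and weights, or it guarantees no fixed fraction of $k_1^{\rm opt}$.

## IV. Barriers for Families of Schemes

### A. Positive Schemes

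A delay line maps nonnegative data to nonnegative data. We call a scheme *positive* if it has the same property, that is, if $g_N,c_N,d_N$ and the off-diagonal entries of $F_N$ are nonnegative.

**Theorem 4.1.** Every admissible positive scheme satisfies $\liminf T_N\ge2h$. Consequently,

$$\limsup_{N\to\infty}k_1^{[N]}\le\lambda_{\min}(S(2h)),$$

and the right-hand side is below $k_1^{\rm opt}$ under (13). The averaging scheme attains this bound.

*Proof.* Matrix inequalities in this proof are entrywise. A Hurwitz matrix with nonnegative off-diagonal entries has a nonpositive inverse. It stays Hurwitz when a diagonal entry is decreased. Thus $Z=-F_N^{-1}\ge0$, and for $\mu>0$,

$$0\le(-F_N+\mu e_je_j^\top)^{-1}=Z-\frac{Ze_je_j^\top Z}{Z_{jj}+1/\mu}.$$

Letting $\mu\to\infty$ gives the path-product inequality $Ze_je_j^\top Z\le Z_{jj}Z$. Summing over $j$ yields $Z^2\le\frac12T_NZ$. Hence

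$$-r_N'(0)=c_NZ^2g_N\le\tfrac12T_N\,c_NZg_N\le\tfrac12T_N\,r_N(0).$$

Since $r_N$ is the Laplace transform of a nonnegative measure, $\log r_N$ is convex on $[0,\infty)$. Therefore

$$\tfrac12T_N\ge-\frac{r_N'(0)}{r_N(0)}\ge\log\frac{r_N(0)}{r_N(1)}\to h.$$

The remaining claims follow from Theorem 3.1, Corollary 3.1, and Example 2.2. ∎

### B. Uniform Cell Schemes

Divide the delay interval into $N$ equal cells and use one fixed method in each. Such a method is described by a real rational function $\rho$ with

$$|\rho|\le1\text{ on }\overline{\mathbb C}_+,\qquad\rho(0)=1,\qquad\rho'(0)=-1.$$

The *cell scheme* is the series connection of $N$ minimal realizations of $\rho(sh/N)$. It is *damped* if $|\rho(i\omega)|<1$ for some real $\omega$.

**Theorem 4.2.** Every cell scheme is admissible, and $T_N=\tau h$ with a constant $\tau\ge1$. Moreover, $\tau>1$ if and only if the scheme is damped. Under (13), a cell scheme thus satisfies $k_1^{[N]}\to k_1^{\rm opt}$ if and only if it is not damped.

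*Proof.* The function $r_N(s)=\rho(sh/N)^N$ has degree $N\deg\rho$, so the series connection is minimal. It is bounded by one on $\overline{\mathbb C}_+$ and converges locally uniformly to $e^{-sh}$. Its poles are those of $\rho$ multiplied by $N/h$. Hence Condition 2.1 holds.

Let $\chi$ be the denominator of $\rho$ in lowest terms. By (7), $T_N=\tau h$ with $\tau=2\chi'(0)/\chi(0)$. The function $\eta(s)=\rho(-s)\chi(-s)/\chi(s)$ is analytic and bounded by one on $\overline{\mathbb C}_+$. It satisfies $\eta(0)=1$ and $\eta'(0)=1-\tau$.

The scheme is undamped exactly if $\rho(s)=\chi(-s)/\chi(s)$, that is, if $\eta\equiv1$. In that case $\tau=1$. Otherwise, $1-\operatorname{Re}\eta$ is a positive harmonic function on the open half-plane that vanishes at $0$. Hopf's boundary lemma then gives $\eta'(0)<0$, so $\tau>1$. The last claim follows from Corollary 3.1. ∎

High order is no remedy. Radau collocation with $m+1$ nodes per cell has order $2m+1$, and its $\rho$ is the $[m/(m+1)]$ Padé approximant of $e^{-s}$ [13, Ch. IV]. The denominator is $1+\frac{m+1}{2m+1}s+\dots$. For every mesh size, therefore,

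$$T_N=h+\frac h{2m+1}.\tag{14}$$

**Corollary 4.1.** The limits of $k_1^{[N]}$ that admissible schemes produce form exactly the interval $[\lambda_{\min}(X),\,k_1^{\rm opt}]$.

*Proof.* By Theorem 3.1, no other limits occur. For $\tau\ge1$, the cell function

$$\rho(s)=1-\frac{2s}{2+\tau s}$$

gives $T_N=\tau h$. The choice $\tau=\sqrt N$ still satisfies Condition 2.1 and gives $T_N\to\infty$. Finally, $\lambda_{\min}(S(\cdot))$ is continuous on $[h,\infty]$. ∎

### C. Ways Around the Barriers

If $T_N\to T<\infty$, the loss can be undone by integrating (11) backward from $S^{[N]}$ over the time $T_N-h$. By continuous dependence on initial data, the result exists for large $N$ and tends to $S^{\rm opt}$.

Alternatively, one can change the functional. The next statement shows that the barriers do not extend to a positive definite integral weight.

**Proposition 4.1.** Let $Q_2\succ0$. Add $\int_{-h}^0|x(t+\theta)|^2_{Q_2}d\theta$ to the integrand in (2), and add $\frac hN\sum_{k<N}|z^k|^2_{Q_2}$ to $y^\top Q_yy$ in the averaging scheme. The modified coefficients satisfy $\liminf k_1^{[N]}\ge k_1^{\rm opt}$.

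*Proof.* Assume that the lower limit is finite, and pass to a subsequence that realizes it. Take minimizing solutions with $|\hat x(0)|=1$. Let $Y_N(t,\cdot)$ be the step function on $[-h,0]$ with values $z^k(t)$. The cost bounds $w$ and $Y_N$ in $L_2$, and $\hat x$ in $H^1$. Along a further subsequence there are weak limits $w,Y,x$, with $|x(0)|=1$ and $\dot x=A_0x+A_1w$.

For $\varphi\in C_c^\infty((0,\infty)\times[-h,0])$, summation by parts gives in the limit

$$\iint Y(\varphi_\theta-\varphi_t)\,d\theta\,dt=\int\big(x(t)\varphi(t,0)-w(t)\varphi(t,-h)\big)dt.$$

Hence $Y(t,\theta)=\xi(t+\theta)$ for a function $\xi$ with $\xi(t)=x(t)$ and $\xi(t-h)=w(t)$ for almost all $t>0$. So $\xi$ solves (1) with a square integrable initial function. By density, its cost is at least $k_1^{\rm opt}$. Weak lower semicontinuity of the cost completes the proof. ∎

## V. Example and Comparison

For $n=1$, write $A_0=a$, $A_1=b$, and $\gamma=\sqrt{a^2+b^2Q_0/Q_1}$. Appendix B shows that

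$$k_1^{\rm opt}=\frac{Q_0+Q_1}2\left(\frac1{\gamma\tanh\frac{\gamma h}2-a-b}+\frac1{\gamma\coth\frac{\gamma h}2-a+b}\right).\tag{15}$$

**Example 5.1.** Consider $\dot x(t)=-0.5x(t)-x(t-2.2)$ with $Q_0=Q_1=1$, which is [1, Example 2.1]. Here $\mathcal R(S)=1-S-S^2$ and $X=(\sqrt5-1)/2$, while (15) gives $k_1^{\rm opt}\approx1.6187$. The solution of (11) is determined by

$$\frac{S(T)-X}{S(T)+X+1}=\frac{k_1^{\rm opt}-X}{k_1^{\rm opt}+X+1}\,e^{-\sqrt5\,(T-h)}.$$

Table I lists values of this formula. All schemes in the table converge to the same functional in the sense of Remark 3.1.

**Table I. Limits of the lower bound in Example 5.1.**

| Scheme | $\lim T_N$ | $\lim k_1^{[N]}$ |
|---|---|---|
| Legendre tau, Chebyshev collocation, undamped cells | $h$ | 1.619 |
| Radau cells of order 5 | $6h/5$ | 0.910 |
| Radau cells of order 3 | $4h/3$ | 0.761 |
| Averaging (best admissible positive scheme) | $2h$ | 0.623 |
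| Worst admissible scheme (Kharitonov's coefficient) | $\infty$ | 0.618 |

## VI. Convergence Rate of Chebyshev Collocation

Chebyshev collocation is tight by Corollary 3.1, but its horizon exceeds $h$ by $h/N$. We show that this excess gives the whole first-order error.

**Lemma 6.1.** Consider an admissible scheme with $0<\delta_N:=T_N-h\to0$. Assume that both sequences

$$f_N=\frac{\eta_N-e^{-s\delta_N}}{\delta_N}\qquad\text{and}\qquad f_N=\frac{B_N-e^{-sT_N}}{\delta_N}$$

tend to zero pointwise on $\overline{\mathbb C}_+$ and satisfy $|f_N(i\omega)|\le C(1+|\omega|)$. Then $S^{[N]}=S(T_N)+o(\delta_N)$.

*Proof.* Fix $v$. We compare the two minimization problems with the data

$$(r,B,\eta)=(r_N,B_N,\eta_N)\qquad\text{and}\qquad(r,B,\eta)=(e^{-sh},e^{-sT_N},e^{-s\delta_N}).$$

In both, $u$ ranges over $\ker M_B^*$. In both, $\bar Br=\bar\eta$ on the imaginary axis, so that $M_B^*M_r=M_\eta^*$.

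*Step 1: A saddle point.* For $\xi,\pi\in H^1$, put

$$\mathcal L(\xi,u,\pi)=\|\xi\|_{Q_0}^2+\|u+M_r\xi\|^2_{Q_1}+2\langle\pi,A_0\xi+A_1(u+M_r\xi)-\dot\xi\rangle.$$

Let $L(\xi,\pi)$ be the minimum over $u\in\ker M_B^*$. The distance of a function $f$ from $\ker M_B^*$ in the norm $\|\cdot\|_{Q_1}$ is $\|M_B^*f\|_{Q_1}$. Completing the square therefore gives

$$\begin{aligned}L(\xi,\pi)={}&\|\xi\|^2_{Q_0}+2\langle\pi,A_0\xi-\dot\xi\rangle-\|A_1^\top\pi\|^2_{Q_1^{-1}}\\&+\|M_\eta^*\xi+Q_1^{-1}A_1^\top M_B^*\pi\|^2_{Q_1}.\end{aligned}\tag{16}$$

Only the last term depends on the data $(r,B,\eta)$.

Let $(x,u,w)$ be optimal with value $k$, and set

$$p=M_{\Delta^{-1}}^*(Q_0x+M_r^*Q_1w),\tag{17}$$

where $\Delta$ is formed with $r$. The convex function $\mathcal L(\cdot,\cdot,p)$ is stationary at $(x,u)$ on the set $\{\xi(0)=v\}\times\ker M_B^*$. Stationarity in $\xi$ holds because $M_{\Delta^{-1}}(\dot\zeta-A_0\zeta-A_1M_r\zeta)=\zeta$ for all $\zeta\in H^1$ with $\zeta(0)=0$. The gradient in $u$ is $2(Q_1w+A_1^\top p)$. By (8), this is also the gradient of the cost, so it is orthogonal to $\ker M_B^*$.

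Since moreover $\mathcal L(x,u,\pi)=k$ for every $\pi$, we obtain

$$L(x,\pi)\le k\le L(\xi,p)\qquad\text{for all }\pi,\xi\in H^1\text{ with }\xi(0)=v.$$

Mark the second problem by a tilde. These inequalities imply

$$(L_N-\tilde L_N)(x_N,\tilde p_N)\le k_N-\tilde k_N\le(L_N-\tilde L_N)(\tilde x_N,p_N).\tag{18}$$

*Step 2: Convergence in $H^1$.* Step 1 of the proof of Theorem 3.1 applies to both sequences of problems. Their optimal $u$, and hence their $x$, $w$, and $\dot x$, converge in $L_2$. By (9), the multiplier $(1+|\omega|)\Delta_N(i\omega)^{-1}$ converges boundedly, so the functions (17) converge in $H^1$. Thus all four arguments in (18) converge in $H^1$.

*Step 3: The error.* Write $\xi\in H^1$ as $\xi(0)e^{-t}+\zeta$, where $\zeta$ extends by zero to a function in $H^1(\mathbb R)$. For either sequence $f_N$,

$$\|M_{f_N}^*\xi\|\le|f_N(1)|\,|\xi(0)|+\Big(\frac1{2\pi}\int|f_N(i\omega)|^2|\hat\zeta(\omega)|^2d\omega\Big)^{1/2},$$

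with $\hat\zeta$ the Fourier transform. So the operators $M_{f_N}^*:H^1\to L_2$ are uniformly bounded and tend to zero strongly. They therefore tend to zero along every $H^1$-convergent sequence.

By (16), each outer term in (18) is a difference of squared norms of two bounded vectors at distance $o(\delta_N)$. Hence $k_N-\tilde k_N=o(\delta_N)$ for every $v$. ∎

**Theorem 6.1.** For Chebyshev collocation, used as in Sec. II and thus without the splitting of [1, Sec. VI-B],

$$S^{[N]}=S^{\rm opt}+\frac hN\,\mathcal R(S^{\rm opt})+o(1/N),\qquad k_1^{[N]}=k_1^{\rm opt}-\frac{\beta h}N+o(1/N).$$

Here $\beta\ge0$ is the maximum of $-v^\top\mathcal R(S^{\rm opt})v$ over the unit eigenvectors $v$ of $S^{\rm opt}$ for $k_1^{\rm opt}$. For $n=1$, we have $\beta>0$ if and only if $k_1^{\rm opt}$ exceeds Kharitonov's coefficient.

*Proof.* Appendix A verifies the hypotheses of Lemma 6.1 with $\delta_N=h/N$. Taylor expansion of (11) gives the first formula. First-order perturbation of the smallest eigenvalue gives the second. Since $S(\cdot)$ is nonincreasing, $\beta\ge0$. For $n=1$ and $S\ge0$, the inequality $\mathcal R(S)<0$ holds exactly if $S>X$. ∎

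In Example 5.1, the error is asymptotic to $\beta h/N$ with $\beta h\approx7.13$. For every $n$, the corrected matrix $S^{[N]}-\frac hN\mathcal R(S^{[N]})$ has error $o(1/N)$.

## VII. Conclusion

For the functional (2), the states of an admissible scheme can, in the limit, prescribe the delayed signal on an interval of length $T$. Initial functions can do so only on an interval of length $h$. The minimization behind the lower bound exploits the difference, and a Riccati equation measures the result. The tightness theorem of [1] therefore extends, for all systems and weights, exactly to the admissible schemes with $-2\operatorname{tr}F_N^{-1}\to h$. Positive schemes and damped uniform cell schemes fail this test. Chebyshev collocation passes it with an excess of $h/N$, which determines its first-order error.

## Appendix

### A. Chebyshev Collocation

By scaling time, let $h=2$, and let $N\ge3$. The state is a polynomial $\psi$ of degree at most $N$ on $[-1,1]$, with $\hat x=\psi(1)$ and $w=\psi(-1)$. The equation $\psi_t=\psi_\vartheta$ is imposed at the zeros of

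$$\ell(\vartheta)=(1+\vartheta)U(\vartheta),$$

where $U=U_{N-1}$ is the Chebyshev polynomial of the second kind. The vector $z$ contains the values at these zeros. We use the published fact that the resulting $F_N$ is Hurwitz for every $N$ [14, Prop. 2], [15].

*1) Observability.* An unobservable eigenvector is a polynomial $\psi\ne0$ with $\psi(\pm1)=0$ and $s\psi-\psi'=\kappa\ell$ for some constant $\kappa$. Then $\psi'(-1)=0$, so $\psi=(1+\vartheta)^2\psi_1$ with $\deg\psi_1\le N-2$.

Multiply the equation by $\bar\psi\mu$, where $\mu=(1-\vartheta)^{1/2}(1+\vartheta)^{-5/2}$, and integrate. The right-hand side becomes $\kappa\int U\bar\psi_1\sqrt{1-\vartheta^2}\,d\vartheta=0$. The boundary terms vanish, and $\mu$ is strictly decreasing. Hence

$$\operatorname{Re}s\int|\psi|^2\mu=-\tfrac12\int|\psi|^2\mu'>0,$$

which contradicts the Hurwitz property.

*2) Formulae.* The polynomial solution of $s\Omega-\Omega_\vartheta=\ell$ is $\Omega(\vartheta,s)=\sum_k\ell^{(k)}(\vartheta)s^{-k-1}$. Therefore, cf. [3, Prop. 3.2],

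$$r_N(s)=\frac{\Omega(-1,s)}{\Omega(1,s)}=e^{-2s}+\frac{\int_{-1}^1e^{-s(\vartheta+1)}\ell(\vartheta)\,d\vartheta}{\Omega(1,s)},\qquad\int_{-1}^1|\ell|\le\pi.\tag{19}$$

The map $\psi\mapsto\psi'-\psi'(1)\ell/\ell(1)$ takes values in $\{\psi(1)=0\}$ and acts there as $F_N$. It is a rank-one update of the nilpotent differentiation operator. The matrix determinant lemma thus gives $q_N(s)=s^{N+1}\Omega(1,s)/\ell(1)$.

Let

$$\Gamma(s)=\sum_kU^{(k)}(1)s^{-k-1},\qquad U^{(k)}(1)=N\prod_{j=1}^k\frac{N^2-j^2}{2j+1}.\tag{20}$$

Leibniz' rule and the parity of $U$ give $\Omega(1,s)=2\Gamma(s)-\Gamma'(s)$ and $\Omega(-1,s)=(-1)^N\Gamma'(-s)$. By (10),

$$\eta_N=\frac{-\Gamma'}{2\Gamma-\Gamma'},\qquad1-\eta_N=\frac{2\Gamma}{2\Gamma-\Gamma'}.\tag{21}$$

*3) Local behavior.* Write $\Gamma(s)=2^{N-1}(N-1)!\,s^{-N}\varphi_N(s)$. For $m<N$, the coefficient of $s^m$ in the polynomial $\varphi_N$ is

$$\frac1{m!}\prod_{j=N-m}^{N-1}\frac{2j+1}{N+j}.$$

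It lies in $(0,1/m!]$ and tends to $1/m!$. So $\varphi_N\to e^s$ locally uniformly in $\mathbb C$, and $\varphi_N(0)=\varphi_N'(0)=1$. Furthermore,

$$\frac{q_N(s)}{q_N(0)}=\frac{s^{N+1}\Omega(1,s)}{2^{N-1}N!}=\varphi_N+\frac{s(2\varphi_N-\varphi_N')}N\to e^s.$$

This proves Condition 2.1(c) and $T_N=2+2/N$. With (19) and (21), it also gives

$$N(r_N-e^{-2s})\to0,\qquad N(1-\eta_N)\to2s$$

locally uniformly in $\mathbb C$. Since $B_N(s)=\eta_N(s)/r_N(-s)$, both pointwise limits required in Lemma 6.1 follow.

*4) Bounds on the imaginary axis.* We prove that, for $s=i\omega$,

$$|1-\eta_N|+|r_N-e^{-2s}|\le C\min\{1,(1+|\omega|)/N\}.\tag{22}$$

By the maximum principle, (22) completes Condition 2.1(b). Since $|B_N-r_N|=|1-\eta_N|$ on the axis, it also gives both bounds required in Lemma 6.1. By symmetry, let $\omega>0$.

*Case $\omega\ge N^2$.* By (20), $U^{(k)}(1)\le N(N^2/3)^k$. Hence $|\Gamma|\ge N/(2\omega)$ and $|\Gamma'|\le9N/(4\omega^2)\le|\Gamma|/2$. So $|r_N|=|\eta_N|\le1$, and (22) follows.

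*Case $\omega\le N^2$.* For $\operatorname{Re}s>0$, we have $\Gamma(s)=\int_1^\infty e^{-s(\vartheta-1)}U(\vartheta)\,d\vartheta$. Substituting $\vartheta=\cosh t$ gives

$$\Gamma=e^sW,\qquad W=K_N-E,\qquad E(s)=\int_0^\infty e^{-s\cosh t-Nt}dt,$$

where $K_N$ is the modified Bessel function. This identity and its derivative extend to $s=i\omega$ by continuity. There,

$$|E|\le\frac1N,\qquad|E-E'|\le\frac1N+\frac N{N^2-1}\le\frac{17}{8N}.$$

We use three standard facts at $s=i\omega$ [16, Ch. 10]:

- The Wronskian of $J_N$ and $Y_N$ gives $\operatorname{Re}(K_N'\overline{K_N})=-\pi/(2\omega)$.
- By Nicholson's integral, $|K_\nu|$ increases with $\nu\ge0$. Also $|K_{1/2}|^2=\pi/(2\omega)$.
- The recurrences $K_N'=-K_{N-1}-\frac NsK_N$ and $K_{m+1}=K_{m-1}+\frac{2m}sK_m$ hold.

For $D=|K_N-K_N'|$, the first fact gives

$$D^2=|K_N|^2+|K_N'|^2+\frac\pi\omega=|K_N+K_N'|^2+\frac{2\pi}\omega\ge\frac{2\pi}\omega\ge\frac{2\pi}{N^2}.$$

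Since $\frac{17}8<\frac67\sqrt{2\pi}$, it follows that $|\Omega(1,s)|=|W-W'|\ge D/7$. The other two facts give

$$\frac N\omega|K_N|\le|K_N'|+|K_N|\le\sqrt2\,D.$$

Therefore, by (21),

$$|1-\eta_N|\le14\,\frac{|K_N|+1/N}D\le14\Big(\min\Big\{1,\frac{\sqrt2\,\omega}N\Big\}+\frac{\sqrt\omega}{N\sqrt{2\pi}}\Big).$$

This is the required bound on $1-\eta_N$. It also bounds $|r_N|=|\eta_N|$, which proves (22) for $\omega\ge N/3$.

For $\omega\le N/3$ and $m\ge N/2$, the second recurrence gives $|K_{m+1}|\ge(2m/\omega-1)|K_m|\ge2|K_m|$. Thus

$$D\ge|K_N|\ge2^{\lfloor N/2\rfloor}\sqrt{\pi/(2\omega)}.$$

By (19), $|r_N-e^{-2s}|\le7\pi/D\le C/N$. This completes the proof of (22). ∎

### B. The Scalar Formula (15)

Let $\tilde Q=Q_0+Q_1$, and let $\Psi$ be the associated delay Lyapunov function [2, Ch. 2]. It is even and continuous, and

$$\Psi'(t)=a\Psi(t)+b\Psi(h-t)\quad(0<t<h),\qquad\Psi'(0^+)=-\tilde Q/2.\tag{23}$$

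Hence $\Psi''=(a^2-b^2)\Psi-\tilde Q\delta_0$ on $(-h,h)$, where $\delta_0$ is the Dirac measure. For $u\in L_2(0,h)$, define the measure $m=\delta_0+b\,u(t)\,dt$ and the function $p=\Psi*m$. The known formula for the functional [2, Thm. 2.11] reads

$$J(1,u)=\int p\,dm+Q_1\|u\|^2.$$

The minimizer satisfies $Q_1u=-bp$ on $(0,h)$, and so the minimum is $p(0)$. On $(0,h)$, we obtain $p''=(a^2-b^2)p-\tilde Qbu=\gamma^2p$. Equation (23) gives the boundary conditions

$$p'(h^-)=ap(h)+bp(0),\qquad-p'(0^+)=ap(0)+bp(h)+\tilde Q.$$

Let $p_{\rm e}$ and $p_{\rm o}$ be the values at $t=0$ of the parts of $p$ that are even and odd about $h/2$. The sum and the difference of the boundary conditions are

$$\big(\gamma\tanh\tfrac{\gamma h}2-a-b\big)p_{\rm e}=\tfrac12\tilde Q,\qquad\big(\gamma\coth\tfrac{\gamma h}2-a+b\big)p_{\rm o}=\tfrac12\tilde Q.$$

Since $k_1^{\rm opt}=p(0)=p_{\rm e}+p_{\rm o}$, formula (15) follows. ∎
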